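# ON THE CAPACITY OF SEQUENCE CLUSTERING UNDER THE KOLMOGOROV-SMIRNOV DISTANCE WITH SEPARATION AT MOST ONE HALF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the clustering of $M$ independent sequences, each containing $n$ i.i.d. samples from an *unknown* continuous distribution. The number of clusters is unknown and unrestricted. Kolmogorov-Smirnov (KS) distances are at most $d_L$ within clusters and at least $d_H>d_L$ across clusters, and these two bounds are known. For $d_H\le 1/2$, we prove that the minimax error probability is $\min\{1,Me^{-nE}\}e^{o(n)}$, uniformly in $M$, where $E$ is an explicit Chernoff exponent. For $M=e^{nR}$ with $0<R<E$, the optimal error exponent is therefore $E-R$, and a new algorithm attains it in time $M^{1+o(1)}$. For $R>E$, the worst-case error of every algorithm tends to one. For all $d_H<1$, we also find the exact worst-case exponents of single and complete linkage. No thresholded agglomerative algorithm started from the KS distance matrix attains $E-R$ at any rate $0<R<E$, whatever its update rule. Achievability of $E-R$ for $d_H>1/2$ is left open.

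***Index Terms*—** Kolmogorov-Smirnov distance, clustering capacity, error exponent, strong converse, hierarchical clustering algorithm.

## 1. INTRODUCTION

Customers, images and sensors can each be described by a sequence of measurements, and one often wants to group such sequences by their generating distributions. The sequences may far outnumber the samples in each. This paper asks how many sequences of length $n$ can be clustered without error, and how reliably, when the distributions and the number of clusters are unknown.

Existing guarantees in this setting concern particular algorithms. On the partitional side, k-medoids clustering is exponentially consistent under the Kolmogorov-Smirnov (KS) distance [2]. Wang, Liu and Chen [1] established the same property for linkage-based hierarchical agglomerative clustering (HAC) with Lance-Williams updates [4]. Their bounds carry a factor $M^5$ in general, and $M^3$ for single linkage (SLINK) and complete linkage (CLINK). Singh, Rajagopalan and Bhashyam [3] later weakened the separation condition for SLINK. These analyses give upper bounds on the error probability without matching converses.

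Fundamental limits have been studied for neighboring problems. Exponentially many hypotheses appear in classification with labeled training sequences [5] and in the identification of known distributions [6]. Chernoff information governs the misclustered fraction in mixture models [7], and [8] bounds the sample complexity of finding two clusters on a finite alphabet. These results do not cover exact recovery of arbitrarily many clusters of unknown, non-identical distributions.

Our main result determines the minimax error probability on the exponential scale for every $M$, provided $d_H\le1/2$. For fixed $M$, a two-point argument in the style of Chernoff [9] gives an exponent $E$. The difficulty is the dependence on $M$. There are arbitrarily large families of distributions in which a constant fraction of all pairs are simultaneously as confusable as possible. Thresholding their KS distances therefore incurs a factor $M^2$. We show that the minimax error incurs only a factor $M$, and that no choice of HAC update rule closes the gap.

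The idea is that a false match selected from many candidates leaves evidence: the other candidates look similar to the selected one. Our algorithm rejects matches that have such competitors. This resembles Lowe's runner-up test for feature matching [11]. Robust single linkage [12] also uses nearest-neighbor radii, although it discards isolated points, whereas we treat isolation as evidence for a link. The analysis uses the Berk-Jones statistic [10] and the method of types.

Section 2 formulates the problem and collects basic estimates. Section 3 describes the algorithms. Section 4 proves the achievability result, the converse and the limits of HAC. Section 5 compares the resulting sequence lengths.

## 2. SYSTEM MODEL AND PRELIMINARIES

### 2.1. Preliminaries of KS distance

For distributions $p,q$ with cumulative distribution functions (c.d.f.s) $F_p,F_q$, let $d_{KS}(p,q)=\sup_s|F_p(s)-F_q(s)|$. A sequence used as an argument stands for its empirical distribution. If $\mathbf x$ consists of $n$ i.i.d. samples from any $p$, the Dvoretzky-Kiefer-Wolfowitz-Massart inequality [13] states that

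$$P\big(d_{KS}(\mathbf x,p)>x\big)\le 2e^{-2nx^2},\qquad x\ge0. \tag{1}$$

Integrating this tail over $[0,1]$ gives

$$\mathbb E\,e^{n\theta d_{KS}(\mathbf x,p)}\le(2n+1)e^{n\theta^2/8},\qquad 0\le\theta\le1. \tag{2}$$

Write $D$ for relative entropy in nats and $\mathrm{kl}(u,v)$ for its Bernoulli version. We use the following standard facts [14]. Relative entropy is jointly convex, satisfies the data processing inequality, and obeys $D(q\|p)\ge2d_{KS}(q,p)^2$. On $k+1$ letters there are at most $(n+1)^k$ types of length $n$. Under $p$, a type $Q$ has probability between $(n+1)^{-k}e^{-nD(Q\|p)}$ and $e^{-nD(Q\|p)}$.

### 2.2. Clustering Problem

Fix $0\le d_L<d_H<1$, and put $\Delta=d_H-d_L$ and $\Sigma=d_H+d_L$. An *instance* consists of continuous distributions $p_1,\dots,p_M$ on $\mathbb R$, with $M\ge2$, and a partition of $\{1,\dots,M\}$ into clusters such that

$$d_{KS}(p_a,p_b)\le d_L\ \text{ within clusters},\qquad d_{KS}(p_a,p_b)\ge d_H\ \text{ across clusters}.$$

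This is the model of [1], with $d_L,d_H$ treated as bounds and with any number of clusters from $1$ to $M$ allowed.

We observe independent sequences $\mathbf x_1,\dots,\mathbf x_M$, where $\mathbf x_i$ contains $n$ i.i.d. samples from $p_i$. An algorithm may use $d_L$ and $d_H$, but has no other information about the instance. Let $P_e$ be the supremum over instances of the probability that its output differs from the true partition. Let $P^*(n,M)$ be the infimum of $P_e$ over all algorithms.

At *rate* $R>0$ we take $M=\lceil e^{nR}\rceil$, and the *error exponent* is $\lim_n-\frac1n\log P_e$. Upper bounds on an exponent refer to the limit superior. The *capacity* is the supremum of the rates at which $P^*\to0$.

### 2.3. Additional Notations and Basic Estimates

Define

$$I(t,d)=2\,\mathrm{kl}\Big(\frac{1+t}2,\frac{1+d}2\Big),\qquad I_L(t)=I(t,d_L),\qquad I_H(t)=I(t,d_H).$$

On $[d_L,d_H]$, the function $I_L$ strictly increases and $I_H$ strictly decreases. They meet at

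$$t^*=\frac{\log\frac{1-d_L^2}{1-d_H^2}}{\log\frac{(1+d_H)(1-d_L)}{(1-d_H)(1+d_L)}},\qquad E:=I_L(t^*)=I_H(t^*). \tag{3}$$

Since $\partial_t^2I=2/(1-t^2)$, Taylor's theorem gives $I(t,d)=(t-d)^2/(1-\xi^2)$ for some $\xi$ between $t$ and $d$. Hence $I_L(\Sigma/2)\le I_H(\Sigma/2)\le\Delta^2/(4(1-d_H^2))$, and so

$$t^*\ge\Sigma/2,\qquad\text{and}\qquad E\le\Delta^2/3\ \text{ if }d_H\le1/2. \tag{4}$$

Let $F_i$ and $\hat F_i$ be the true and empirical c.d.f.s of sequence $i$. Put

$$\delta_i=\sup_s|\hat F_i(s)-F_i(s)|,\qquad c_i=\sup_s\mathrm{kl}\big(\hat F_i(s),F_i(s)\big).$$

By the probability integral transform, the $c_i$ are i.i.d., and their law does not depend on the instance.

Throughout, $k=\lceil n^{1/3}\rceil$, $\epsilon=1/k$ and $x_+=\max\{x,0\}$. Index $i$ is *typical* if $\delta_i\le\epsilon$. A set of indices is *good* if more than three quarters of its members are typical. All $o(n)$ terms, and the meaning of "large $n$", are independent of $M$ and of the instance.

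**Lemma 1.** *Let $t\in[d_L,d_H]$ and $a\ne b$.*

*(a) If $a,b$ share a cluster and $d_{KS}(\mathbf x_a,\mathbf x_b)\ge t$, then $c_a+c_b\ge I_L(t)$. If they lie in different clusters and $d_{KS}(\mathbf x_a,\mathbf x_b)\le t$, then $c_a+c_b\ge I_H(t)$.*

*(b) For $x\ge0$, $P(c_a+c_b\ge x)\le4en^2(nx+1)e^{-nx}$.*

*(c) For large $n$ and any distributions $p,q$, a sequence $\mathbf x$ drawn from $p$ satisfies*
$$P\big(d_{KS}(\mathbf x,q)\le\epsilon\big)\ge\tfrac14e^{-nD(q\|p)/(1-\epsilon)}.$$

*(d) For large $n$, a fixed set of at least $n$ indices fails to be good with probability at most $e^{-n}$.*

*Proof.* (a) Joint convexity and the identity $\mathrm{kl}(u,v)=\mathrm{kl}(1-u,1-v)$ give, for every $s$,
$$c_a+c_b\ge I\big(\hat F_a(s)-\hat F_b(s),\,F_a(s)-F_b(s)\big).$$
In the first case choose $s$ attaining the empirical distance. In the second choose $s$ attaining the true distance. Exchange $a$ and $b$ if necessary, and use that $\mathrm{kl}$ increases as its arguments move apart.

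(b) Take uniform samples and $y>0$. Suppose $\hat F_a(u)=m/n>u$ and $\mathrm{kl}(m/n,u)>y$. Then $\hat F_a(u_m)\ge m/n$, where $u_m<m/n$ solves $\mathrm{kl}(m/n,u_m)=y$. By the binomial Chernoff bound, this has probability at most $e^{-ny}$. Summing over $m$ and both directions, and using continuity of the bound in $y$, gives $P(c_a\ge y)\le2ne^{-ny}$. This also holds trivially for $y\le0$.

If $c_a+c_b\ge x$, then $c_a\ge l/n$ and $c_b\ge x-(l+1)/n$ for some integer $0\le l\le nx$. Independence and a union bound give the claim.

(c) Let $\pi$ and $\pi'$ be the probabilities of the event under $p$ and $q$. By (1), $\pi'\ge1-\epsilon\ge1/2$ for large $n$. Data processing gives $nD(q\|p)\ge\pi'\log(1/\pi)-\log2$, which rearranges to the claim.

(d) For a set of size $m\ge n$, the probability is at most $2^m(2e^{-2n\epsilon^2})^{m/4}$. This is at most $e^{-m}$ for large $n$, since $n\epsilon^2\to\infty$. □

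## 3. HAC ALGORITHMS AND CLUSTERING WITH AN ISOLATION TEST

An *HAC algorithm* starts from singletons with dissimilarities $d_{KS}(\mathbf x_a,\mathbf x_b)$. It repeatedly merges a least dissimilar pair of clusters, as long as their dissimilarity is at most a predetermined threshold $d_{th}$. After a merge, it assigns dissimilarities between the new cluster and the others, and leaves the remaining entries unchanged.

We allow *any* rule for this assignment, including every Lance-Williams update. The threshold may depend on $n,M,d_L,d_H$. SLINK uses the minimum distance between members of the two clusters, and CLINK uses the maximum.

The new algorithm keeps only $k$ order statistics of each sequence. For $l=1,\dots,k$, let the *landmark* $s_{i,l}$ be the $\lceil ln/k\rceil$-th smallest sample of $\mathbf x_i$. Let $G_i$ be the empirical c.d.f. of these landmarks. Then $G_i=\lfloor k\hat F_i\rfloor/k$, so $0\le\hat F_i-G_i<\epsilon$. Define

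$$\rho(a,b)=\sup_s|G_a(s)-G_b(s)|,\qquad \rho_a(b,j)=\max_{l}|G_b(s_{a,l})-G_j(s_{a,l})|.$$

Replacing each $G_i$ by $\hat F_i$ changes either quantity by at most $\epsilon$.

The quantity $\rho_a(b,j)$ measures how different $b$ and $j$ look at the landmarks of $a$. The *isolation* $g_a(b)$ is the $2n$-th smallest of the numbers $\rho_a(b,j)$, $j\notin\{a,b\}$. It is $+\infty$ if there are fewer than $2n$ such indices. Isolation is always computed from all $M$ sequences.

**Algorithm 1** Clustering with an isolation test

**Input:** $\mathbf x_1,\dots,\mathbf x_M$ and $d_L,d_H$.
**Output:** A partition of $\{1,\dots,M\}$.

1. Find the connected components of the graph whose edges are the pairs with $\rho(a,b)\le d_L+3\epsilon$.
2. Visit the components $\mathcal C$ with $|\mathcal C|\ge n$ in decreasing order of size, skipping any that has an assigned member. Let $\mathcal C'$ consist of the $n$ smallest indices in $\mathcal C$. Assign to a new output cluster every unassigned $b$ such that $\rho(b,j)\le\Sigma/2$ for more than half of the $j\in\mathcal C'$.
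3. Link two unassigned indices $a,b$ if
$$\rho(a,b)\le t^*\qquad\text{and}\qquad g_a(b)+g_b(a)\ge0.58\Delta-2\epsilon. \tag{5}$$
Output the connected components of this graph as the remaining clusters.

## 4. CAPACITY AND ERROR EXPONENTS

### 4.1. Achievability

We need two propositions. The first shows that landmarks rarely miss much probability mass. Let $w_i$ be the largest $p_i$-probability of the $k+1$ open intervals into which the landmarks of $\mathbf x_i$ divide the line.

**Proposition 1.** *For $0\le\theta\le1/2$,*
$$\mathbb E\,e^{n\theta(\delta_i+w_i)}\le e^{n\theta^2/8+o(n)}.$$

*Proof.* We may take $p_i$ uniform on $[0,1]$. Each open interval between landmarks contains fewer than $\epsilon n$ samples. The longest contains an open interval $J$, possibly empty, with endpoints in $\{0,1/n,\dots,1\}$ and length $|J|\ge w_i-2/n$. Thus some set $A$ of $m=n-\lfloor\epsilon n\rfloor$ sample positions has all its samples outside $J$. The number of possible pairs $(J,A)$ is at most $(n+1)^2\binom nm=e^{o(n)}$.

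Fix such a pair. The samples in $A$ avoid $J$ with probability
$$(1-|J|)^m\le e^{-n|J|+\epsilon n}.$$
Given this event, they are i.i.d. uniform on $[0,1]\setminus J$, a distribution within KS distance $|J|$ of $p_i$. Let $\tilde\delta$ be their empirical KS deviation from that distribution. Then $n\delta_i\le m\tilde\delta+n|J|+\epsilon n$. When also $w_i\le|J|+2/n$, the condition $2\theta\le1$ gives
$$n\theta(\delta_i+w_i)\le\theta m\tilde\delta+n|J|+\epsilon n+1.$$
By (2), this pair contributes at most $(2n+1)e^{n\theta^2/8+2\epsilon n+1}$ to the expectation. Summing over $(J,A)$ completes the proof. □

The second proposition is the main tool. A large collection will contain sequences far from their own distributions. However, such a sequence is unlikely to be isolated as well, and the bound does not depend on the size of the collection.

**Proposition 2.** *Fix a set $S$ of $k$ points and write $\|f\|_S=\max_{s\in S}|f(s)|$. Consider any finite collection of independent i.i.d. sequences of length $n$. For large $n$ and every real $r$, the probability that some index $b$ satisfies*
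$$\|\hat F_b-F_b\|_S\ge r\qquad\text{and}\qquad\#\{j\ne b:\|\hat F_j-\hat F_b\|_S<r\}<2n \tag{6}$$
*is at most $8n(n+1)^k\exp\{-2n(r-3\epsilon)_+^2\}$.*

*Proof.* Assume $r>3\epsilon$, since otherwise the bound exceeds one. Replace each sample by the index of the right-closed cell of $S$ containing it. Then $\|\cdot\|_S$ becomes the KS distance on $k+1$ ordered letters. Let $\mu_j$ and $T_j$ be the distribution and the type of the reduced sequence $j$.

Fix a type $Q$, and let $B$ be the open KS ball of radius $r$ about $Q$. Consider an index $b$ with $\eta:=d_{KS}(Q,\mu_b)\ge r$. We claim that

$$P(T_b=Q)\le4e^{-2n(r-3\epsilon)^2}P(T_b\in B). \tag{7}$$

We may assume that $D_b:=D(Q\|\mu_b)$ is finite. Put $\lambda=(r-2\epsilon)/\eta\in(\epsilon,1)$ and $Q'=(1-\lambda)Q+\lambda\mu_b$. Then $d_{KS}(Q',Q)=r-2\epsilon$, and convexity gives $D(Q'\|\mu_b)\le(1-\lambda)D_b$. By Lemma 1(c),
$$P(T_b\in B)\ge\tfrac14e^{-n(1-\lambda)D_b/(1-\epsilon)}\ge\tfrac14e^{-n(1-\lambda+\epsilon)D_b}.$$
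Also $P(T_b=Q)\le e^{-nD_b}$, and
$$(\lambda-\epsilon)D_b\ge2(\lambda-\epsilon)\eta^2=2(r-2\epsilon-\epsilon\eta)\eta\ge2(r-3\epsilon)^2.$$
This proves (7).

Let $N_b=\#\{j\ne b:T_j\in B\}$, which is independent of $T_b$. By (7), the probability that some $b$ satisfies (6) with $T_b=Q$ is at most
$$4e^{-2n(r-3\epsilon)^2}\sum_bP(T_b\in B,\ N_b<2n).$$
At most $2n$ of the events in this sum can occur together, so the sum is at most $2n$. A union bound over $Q$ completes the proof. □

**Theorem 4.1.** *Suppose $d_H\le1/2$. Uniformly in $M$, Algorithm 1 satisfies*
$$P_e\le Me^{-nE+o(n)}.$$
*It can be run in time polynomial in $M$ and $n$. If $M\le e^{nE}$, it can also be run with $M\exp\{O(n^{1/3}\log n)\}$ comparisons and arithmetic operations, which is $M^{1+o(1)}$ at every rate $0<R<E$.*

*Proof.* Call an event *negligible* if its probability is at most $Me^{-nE+o(n)}$. We take $n$ large and use $E\le\Delta^2/3<1$ from (4).

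*Step 1: large clusters are recovered.* Since $2(0.41)^2>1/3$, inequality (1) shows that, outside a negligible event,

$$\delta_i\le0.41\Delta\quad\text{for all }i. \tag{8}$$

By Lemma 1(d), we may also assume that every true cluster $\mathcal P$ with $|\mathcal P|\ge n$ is good, as is the set of its $\min\{2n,|\mathcal P|\}$ smallest indices.

Across clusters, $\rho\ge d_H-0.82\Delta-\epsilon>d_L+3\epsilon$. Hence every component in stage 1 lies within a true cluster. Typical members of the same cluster are adjacent. Each $\mathcal P$ with $|\mathcal P|\ge n$ therefore has a component, its *core*, that contains all its typical members. The core is strictly larger than the other components in $\mathcal P$.

Suppose a core $\mathcal C$ has at least $n$ members. Then $\mathcal C'$ lies among the $\min\{2n,|\mathcal P|\}$ smallest indices of $\mathcal P$, so more than half of $\mathcal C'$ is typical. For a typical $j\in\mathcal P$,
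$$\rho(b,j)\le d_L+0.41\Delta+2\epsilon<\Sigma/2\quad\text{if }b\in\mathcal P,$$
$$\rho(b,j)\ge d_H-0.41\Delta-2\epsilon>\Sigma/2\quad\text{if }b\notin\mathcal P.$$
Visiting the core thus outputs exactly $\mathcal P$, and the other components in $\mathcal P$ are skipped. So stage 2 outputs only true clusters, including all those of size at least $2n$.

*Step 2: every pair within a cluster of size below $2n$ satisfies (5).* There are at most $nM$ such pairs, and they are determined by the instance. For each of them, Lemma 1(a) and (b) give
$$P(\rho(a,b)>t^*)\le P\big(c_a+c_b\ge I_L(t^*-\epsilon)\big)\le e^{-nE+o(n)}.$$
Proposition 1 with $\theta=\Delta$ and Markov's inequality give
$$P(\delta_a+w_a+\delta_b+w_b>0.6\Delta)\le e^{-0.35n\Delta^2+o(n)}.$$
The union of these events over all such pairs is negligible, and we exclude it.

Let $j$ lie outside the cluster of $a$ and $b$. Choose $s$ with $|F_a(s)-F_j(s)|\ge d_H$. If $F_a(s)>F_j(s)$, let $s'$ be the nearest landmark of $a$ at or below $s$. Otherwise use the nearest one at or above $s$. In both cases we allow $\pm\infty$ as landmarks. Monotonicity of $F_j$ gives $|F_a(s')-F_j(s')|\ge d_H-w_a$, and so $|F_b(s')-F_j(s')|\ge\Delta-w_a$. It follows that
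$$\rho_a(b,j)\ge\Delta-w_a-\delta_b-\delta_j-\epsilon.$$
If $s'$ is infinite, this is trivial because then $\Delta-w_a\le0$.

Any $2n$ indices include one outside the cluster. By (8), therefore, $g_a(b)\ge0.59\Delta-w_a-\delta_b-\epsilon$. Adding the same bound with $a$ and $b$ exchanged gives
$$g_a(b)+g_b(a)\ge1.18\Delta-0.6\Delta-2\epsilon=0.58\Delta-2\epsilon.$$

*Step 3: no pair from different clusters satisfies (5).* Fix $a$, condition on $\mathbf x_a$, and let $S_a$ be its set of landmarks. Divide the indices $j\ne a$ into classes according to the vector $(\lfloor kF_j(s)\rfloor)_{s\in S_a}$. There are at most $(k+1)^k=e^{o(n)}$ classes. They depend on the data only through $\mathbf x_a$. Call $b$ *exposed to $a$* if its class has fewer than $4n$ members.

First consider exposed indices. There are at most $4n(k+1)^k$ of them. Given $\mathbf x_a$, each $c_b$ with $b\ne a$ retains the common law. By Lemma 1(a) and (b), the probability that some exposed $b$ from another cluster has $\rho(a,b)\le t^*$ is at most
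$$4n(k+1)^k\,P\big(c_1+c_2\ge I_H(t^*+\epsilon)\big)\le e^{-nE+o(n)}.$$
The union over $a$ is negligible. It remains to treat pairs in which neither index is exposed to the other.

Apply Lemma 1(d), conditionally on $\mathbf x_a$, to the $4n$ smallest indices in each class that has at least $4n$ members. Outside a negligible event, all these sets are good for all $a$. If $b$ is not exposed to $a$, its class then contains at least $2n$ typical indices $j\ne b$. Each satisfies $\|\hat F_j-F_b\|_{S_a}\le2\epsilon$. Hence

$$g_a(b)\le\|\hat F_b-F_b\|_{S_a}+3\epsilon\le\delta_b+3\epsilon. \tag{9}$$

Suppose $a,b$ satisfy (5) and neither is exposed to the other. By (9) with the roles exchanged, $g_b(a)\le\delta_a+3\epsilon$. Thus
$$g_a(b)\ge r_a+3\epsilon,\qquad\text{where } r_a=0.58\Delta-\delta_a-8\epsilon.$$
Now (9) gives $\|\hat F_b-F_b\|_{S_a}\ge r_a$. Moreover, any $j$ with $\|\hat F_j-\hat F_b\|_{S_a}<r_a$ has $\rho_a(b,j)<g_a(b)$, and fewer than $2n$ indices $j\notin\{a,b\}$ have this property. So $b$ satisfies (6) within the collection $\{\mathbf x_j:j\ne a\}$, with $S=S_a$ and $r=r_a$.

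Both $S_a$ and $r_a$ are functions of $\mathbf x_a$. By Proposition 2, the probability that any such $b$ exists is at most
$$e^{o(n)}\,\mathbb E\exp\{-2n(0.58\Delta-\delta_a-11\epsilon)_+^2\}.$$
Use $2x_+^2\ge\theta x-\theta^2/8$ with $\theta=1.16\Delta$, and then apply (2). The bound becomes
$$\exp\{-n(0.58\Delta\theta-\theta^2/4)+o(n)\}=e^{-0.3364n\Delta^2+o(n)}\le e^{-nE+o(n)}.$$
The union over $a$ is negligible. Together, Steps 1–3 prove the error bound.

*Step 4: running time.* Direct implementation takes polynomial time. For the second bound, store the landmark vectors in a $k$-dimensional range tree [15]. This is a family of lists, constructible in time $M(O(\log M))^k$, in which each vector occurs $(O(\log M))^k$ times. The vectors in any axis-parallel box form a disjoint union of $(O(\log M))^k$ lists, which can be located in time $(O(\log M))^k$. For $M\le e^{nE}$, these factors are $\exp\{O(n^{1/3}\log n)\}$.

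Almost surely all samples are distinct. The landmarks of $a$ divide $\mathbb R^k$ into $(k+1)^k$ boxes. The box containing the vector of $j\ne a$ determines both $\rho(a,j)$ and $(G_j(s))_{s\in S_a}$.

- Stage 1 is a graph search that queries the boxes adjacent to each visited index. No list needs to be scanned twice.
- In stage 2, the landmarks of $\mathcal C'$ define $(nk+1)^k$ boxes, and the vote is constant on each. The members of $\mathcal C'$ are handled directly. Again no list needs to be scanned twice.
- In stage 3, a linked pair has $g_a(b)>0$ in at least one order. The box of $b$ relative to $a$ then contains at most $2n$ vectors. Listing these sparse boxes for each $a$ finds all candidate pairs, and the isolations are computed from box counts.

Each stage takes $M\exp\{O(n^{1/3}\log n)\}$ operations. □

### 4.2. Converse and Capacity

For $0\le d<1$, let $P_d^+$ have density $1+d$ on $[0,1/2]$ and $1-d$ on $(1/2,1]$. Let $P_d^-$ be its mirror image. Then

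$$d_{KS}(P_d^+,P_d^-)=d,\qquad D(P_u^\pm\|P_d^\pm)=I(u,d)/2. \tag{10}$$

**Theorem 4.2.** *For all $0\le d_L<d_H<1$, there is $c>0$ such that, for all $n\ge1$ and $M\ge2$,*
$$P^*(n,M)\ge1-\exp\{-cMn^{-1}e^{-nE}\}. \tag{11}$$
*If $d_H\le1/2$, then uniformly in $M$,*
$$P^*(n,M)=\min\{1,Me^{-nE}\}\,e^{o(n)}. \tag{12}$$
*In that case the capacity is $E$, and the optimal exponent at rate $0<R<E$ is $E-R$. The least $n$ achieving error probability $\alpha\le1/2$ is $(1+o(1))\log(M/\alpha)/E$ as $M/\alpha\to\infty$.*

*Proof.* Place $\lfloor M/2\rfloor$ pairs of distributions on disjoint unit intervals, with an extra singleton on its own interval if $M$ is odd. Each pair is a translate of $(P_d^+,P_d^-)$, where $d$ is drawn uniformly from $\{d_L,d_H\}$, independently across pairs. Every outcome is a valid instance, and its partition determines all the choices of $d$.

For one pair, let $Z$ be the number of first-sequence samples in the left half plus the number of second-sequence samples in the right half. This statistic is sufficient for $d$ and has law $\mathrm{Bin}(2n,(1+d)/2)$. Take $z=\lfloor n(1+t^*)\rfloor$. The type bound and the Lipschitz continuity of $I_L,I_H$ on $[0,d_H]$ give $P(Z=z)\ge c'n^{-1}e^{-nE}$ under both hypotheses, for some $c'>0$. The Bayes error $\pi_n$ for one pair is at least half this amount.

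The posterior factorizes over pairs. Hence any algorithm succeeds with average probability at most $(1-\pi_n)^{\lfloor M/2\rfloor}$, which proves (11). The remaining statements follow from (11) and Theorem 4.1. □

### 4.3. Exact Exponents for SLINK and CLINK, and a Limit on All HAC Algorithms

Put $t_0=d_H/(2+d_H)$. By (4), $t_0<t^*$. Define
$$B_S(R)=\max_{t\in[d_L,d_H]}\big(\min\{I_L(t)-R,\ I_H(t)-2R\}\big)_+.$$

**Theorem 4.3.** *Let $0\le d_L<d_H<1$ and $R>0$.*

*(a) With their best thresholds, SLINK has exponent $B_S(R)$ and CLINK has exponent $(E-2R)_+$.*

*(b) For every $t\in(\max\{d_L,t_0\},d_H)$, every HAC algorithm has exponent at most*
$$\max\{I_L(t)-R,\ I_H(t)-2R,\ 0\}, \tag{13}$$
*and has $P_e\to1$ if $R>\max\{I_L(t),I_H(t)/2\}$. In particular, its exponent is strictly below $E-R$ for $0<R<E$, and $P_e\to1$ at all rates sufficiently close to $E$.*

*(c) If $d_L\ge t_0$, no HAC algorithm has a larger exponent than SLINK with its best threshold.*

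*Proof.* *Upper bounds on $P_e$.* Fix one representative in each cluster. SLINK with threshold $t$ succeeds if every sequence is within $t$ of its representative and all cross-cluster distances exceed $t$. Lemma 1 gives
$$P_e\le\big(Me^{-nI_L(t)}+M^2e^{-nI_H(t)}\big)e^{o(n)}.$$
CLINK with threshold $t^*$ succeeds if every pairwise distance is on the correct side of $t^*$. Thus $P_e\le M^2e^{-nE+o(n)}$.

*Lower bounds on $P_e$.* Fix $t\in(d_L,d_H)$ and put $u_\pm=t\pm3\epsilon$. Say that a sequence *imitates* $q$ if it is within KS distance $\epsilon$ of $q$. We use four instances. In each, Lemma 1(c) bounds the probability of imitation from below.

*(i) Any HAC algorithm, with $d_{th}\le t$.* Use the disjoint pairs of Theorem 4.2, all with $d=d_L$. If the two sequences of a pair imitate the translates of $P_{u_+}^+$ and $P_{u_+}^-$, their distance exceeds $t$. They then cannot form a two-element output cluster. By (10), this happens independently for each pair with probability at least $e^{-nI_L(t)-o(n)}$. The exponent is at most $(I_L(t)-R)_+$, and $P_e\to1$ if $R>I_L(t)$.

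*(ii) Any HAC algorithm, with $d_{th}\ge t>t_0$.* Let $p_i$ be uniform on each of $[-1,0]$, $[i-1,i]$ and $[M,M+1]$, with respective masses
$$\Big(\frac{1-d_H}2,\ d_H,\ \frac{1-d_H}2\Big).$$
All pairwise distances equal $d_H$, so any merge is an error.

Put $u=u_-$ and $\kappa=(1+u)/(1+d_H)$. For $i\le M/2$, define $q_i$ by changing the three masses to
$$\Big(\kappa\frac{1-d_H}2,\ \kappa d_H,\ \frac{1-u}2\Big).$$
For $i>M/2$, use these masses in reverse order. Then $D(q_i\|p_i)=I_H(u)/2$.

For $a\le M/2<b$, the difference $F_{q_a}-F_{q_b}$ is piecewise linear, with successive extreme values $-v,\ u,\ -v$, where $v=(d_H-u)/(1+d_H)$. For large $n$ we have $u\ge t_0$, which is equivalent to $v\le u$. Hence $d_{KS}(q_a,q_b)=u$.

If some sequence in each half imitates its $q_i$, two sequences are within distance $t$, and the algorithm makes a merge. This has probability at least

$$\Big(1-\exp\big\{-\lfloor M/2\rfloor e^{-nI_H(t)/2-o(n)}\big\}\Big)^2. \tag{14}$$

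The exponent is at most $(I_H(t)-2R)_+$, and $P_e\to1$ if $R>I_H(t)/2$.

*(iii) SLINK, with $d_{th}\ge t$.* Draw half of the sequences from $P_{d_H}^+$ and the rest from $P_{d_H}^-$. If one from the first half imitates $P_{u_-}^+$ and one from the second imitates $P_{u_-}^-$, SLINK joins them. So (14) holds for SLINK without the condition $t>t_0$.

*(iv) CLINK, with $d_{th}\le t$.* Use a single cluster, half drawn from $P_{d_L}^+$ and the rest from $P_{d_L}^-$. Imitators of $P_{u_+}^+$ and $P_{u_+}^-$ are more than $t$ apart, so CLINK separates them. Thus (14) holds with $I_L$ in place of $I_H$.

*Conclusion.* Every threshold is either at most $t$ or at least $t$. Instances (i) and (iii) bound the SLINK exponent by (13) for every $t\in(d_L,d_H)$. By monotonicity and continuity, the infimum of (13) over this interval is $B_S(R)$. Instances (ii) and (iv), with $t=t^*$, bound the CLINK exponent by $(E-2R)_+$. This proves (a).

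Instances (i) and (ii) give (13) and the failure condition in (b). Taking $t$ slightly below $t^*$ gives the last sentence of (b). If $d_L\ge t_0$, then (13) applies to all $t\in(d_L,d_H)$, which proves (c). □

## 5. NUMERICAL RESULTS

By Theorem 4.3 and its proof, the supremum of the rates at which CLINK succeeds is $E/2$. For SLINK it is $\max_t\min\{I_L(t),I_H(t)/2\}$. The sharper bound in [1] is
$$4M^3e^{-n(d_H-d_{th})^2/2}+4M^2e^{-n(d_{th}-d_L)^2/2},$$
which, with its best threshold, vanishes at rates below $\Delta^2/(2+\sqrt6)^2$.

Table 1 lists the reciprocals of these rates, obtained by evaluating the formulas. The first numerical column uses the KS separation between unit-variance Gaussians whose means differ by one, as in the experiments of [1]. The second uses the Taylor formula of Section 2.3. All entries refer to the worst instance with the given $d_L$ and $d_H$.

**Table 1:** Sequence length per unit of $\log M$ for vanishing error probability

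| | $d_L=0,\ d_H\approx0.383$ | $d_L,d_H\to d$, with $d_H\le1/2$ |
|---|---|---|
| Sufficient by the bound in [1] | 135 | $19.8/\Delta^2$ |
| CLINK (exact) | 51.5 | $8(1-d^2)/\Delta^2$ |
| SLINK (exact) | 37.3 | $(3+2\sqrt2)(1-d^2)/\Delta^2$ |
| Algorithm 1 (optimal) | 25.7 | $4(1-d^2)/\Delta^2$ |

The ranking of SLINK above CLINK agrees with the simulations in [1], although the bound there is the same for both. In the small-gap limit, SLINK needs about 46% more samples than the optimum, and CLINK needs twice as many.

These comparisons are asymptotic, and the constants in Algorithm 1 are not tuned for short sequences. The restriction $d_H\le1/2$ enters through the bounds $E\le\Delta^2/3$ and $\Delta\le1/2$ in Theorem 4.1. For $d_H>1/2$ and $0<R<E$, our results place the optimal exponent between $B_S(R)$ and $E-R$ but do not determine it.

## 6. REFERENCES

[1] T. Wang, Y. Liu, and B. Chen, "On exponentially consistency of linkage-based hierarchical clustering algorithm using Kolmogrov-Smirnov distance," in *Proc. IEEE ICASSP*, 2020.

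[2] T. Wang, Q. Li, D. J. Bucci, Y. Liang, B. Chen, and P. K. Varshney, "K-medoids clustering of data sequences with composite distributions," *IEEE Trans. Signal Process.*, vol. 67, no. 8, pp. 2093–2106, 2019.

[3] B. Singh, A. R. Rajagopalan, and S. Bhashyam, "Exponentially consistent nonparametric linkage-based clustering of data sequences," arXiv:2411.13922.

[4] G. N. Lance and W. T. Williams, "A general theory of classificatory sorting strategies: 1. Hierarchical systems," *Comput. J.*, vol. 9, no. 4, pp. 373–380, 1967.

[5] Q. Li, T. Wang, D. J. Bucci, Y. Liang, B. Chen, and P. K. Varshney, "Nonparametric composite hypothesis testing in an asymptotic regime," arXiv:1712.03296.

[6] S. Shahi, D. Tuninetti, and N. Devroye, "On identifying a massive number of distributions," arXiv:1801.04593.

[7] M. Dreveton, A. Gözeten, M. Grossglauser, and P. Thiran, "Universal lower bounds and optimal rates: Achieving minimax clustering error in sub-exponential mixture models," arXiv:2402.15432.

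[8] G. Kumar, Y. Pote, and J. Scarlett, "A distribution testing approach to clustering distributions," arXiv:2512.08376.

[9] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Ann. Math. Statist.*, vol. 23, pp. 493–507, 1952.

[10] R. H. Berk and D. H. Jones, "Goodness-of-fit test statistics that dominate the Kolmogorov statistics," *Z. Wahrsch. Verw. Gebiete*, vol. 47, pp. 47–59, 1979.

[11] D. G. Lowe, "Distinctive image features from scale-invariant keypoints," *Int. J. Comput. Vision*, vol. 60, pp. 91–110, 2004.

[12] K. Chaudhuri and S. Dasgupta, "Rates of convergence for the cluster tree," in *Advances in Neural Information Processing Systems*, 2010.

[13] P. Massart, "The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality," *Ann. Probab.*, vol. 18, pp. 1269–1283, 1990.

[14] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

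[15] M. de Berg, O. Cheong, M. van Kreveld, and M. Overmars, *Computational Geometry: Algorithms and Applications*, 3rd ed., Springer, 2008, ch. 5.
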